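\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\MGL}{\mathrm{MGL}}
\newcommand{\SH}{\mathrm{SH}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}

\begin{document}

\title{The number of measurements needed for weak phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42C15, 14P25, 14F42, 55N22.}
\keywords{Frames, Projections, Phase retrieval, Weak phase retrieval, Bilinear maps, Euler class.}

\begin{abstract}
We determine, up to a logarithmic term, how many projections are needed for weak phase retrieval. The results are: (1) Weak phase retrieval in $\RR^n$ by projections, or by any quadratic measurements, requires $2n-O(\log n)$ of them; (2) In $\CC^n$ it requires $4n-O(\log n)$ vectors, projections or quadratic measurements; (3) If a fixed proportion $\varepsilon<1/2$ of the phases may disagree, the least number of quadratic measurements is $(2-3\varepsilon+o(1))n$ in $\RR^n$ and $(4-4\varepsilon+o(1))n$ in $\CC^n$; (4) For $n=2^k+1$, the least number of positive operators doing weak phase retrieval is exactly $2n-2$ in $\RR^n$ and $4n-5$ in $\CC^n$. The main tool is a Borsuk--Ulam type theorem for bilinear maps which are allowed to have zeros.
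\end{abstract}

\maketitle

\section{Introduction}

Frames go back to the work of Duffin and Schaeffer \cite{DS}. Balan, Casazza and Edidin \cite{BCE} asked when a signal is determined by the absolute values of its frame coefficients. The cost of this task is now known quite precisely. It can be done with $2n-1$ vectors or projections in $\RR^n$ \cite{BCE,CCPW} and with $4n-4$ vectors in $\CC^n$ \cite{CEHV}. No quadratic measurements can improve on these numbers by more than $O(\log n)$ \cite{HMW,WX}.

Weak phase retrieval \cite{BCNT,BCGJT} asks only for the phases of the coordinates. The hope recorded in \cite{BCGJT} was that about $n$ measurements would then be enough. For real vectors the same paper proves that $2n-2$ are needed. Its proof rests on the complement property, which does not govern subspaces or complex vectors. Akrami, Casazza, Rahimi, Hasankhani Fard and Daraby \cite{ACRHD} introduced weak phase retrieval by projections. They left the least number of projections open, and asked in particular whether $2n-3$ can be enough.

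We show that weak phase retrieval saves at most $O(\log n)$ measurements, over both fields and for every kind of quadratic measurement. We know of no earlier lower bound with the correct leading term for projections or for complex vectors. We also find what can be saved if $e$ of the phases are allowed to disagree. Ignoring $e$ coordinates saves $2e$ measurements in the real case and $4e$ in the complex case. This is essentially optimal over $\CC$, but over $\RR$ the optimal saving turns out to be $3e+o(n)$.

The known lower bounds for phase retrieval by projections use a bilinear map without zeros \cite{Ed,WX}. For weak phase retrieval this map does have zeros. They lie in exponentially many pieces, one for each pattern of signs. One further bilinear form removes any single piece, but the form depends on the piece and the pieces can meet. Our main work is to show that, because the equations are algebraic, such zeros cannot absorb the topological obstruction.

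Section 2 contains the definitions, and Section 3 states the main results. In Section 4 we reduce the lower bounds to a theorem on bilinear maps. That theorem is proved in Sections 5 and 6. Section 7 gives the exact numbers for $n=2^k+1$, and Section 8 lists some questions that remain.

\section{Preliminaries}

Throughout, $\FF$ is $\RR$ or $\CC$, $n\ge2$, $[n]=\{1,\dots,n\}$, and $x(k)$ is the $k$th coordinate of $x\in\FF^n$. We put
\[ \ell=\lceil\log_2n\rceil,\qquad \Lambda=8\ell+1. \]
A \emph{ray} is a set $\{t\theta:t\ge0\}$ with $\theta\in\FF$ and $|\theta|=1$.

\begin{definition}
Let $e\ge0$ be an integer. Self-adjoint operators $\{A_i\}_{i=1}^m$ on $\FF^n$ do \textbf{weak phase retrieval with $e$ errors} if, whenever
\[ \langle A_ix,x\rangle=\langle A_iy,y\rangle\quad\mbox{for all }i\in[m], \]
all but at most $e$ of the numbers $x(k)\overline{y(k)}$ lie on one ray. When $e=0$ we say that they do \textbf{weak phase retrieval}. The least possible $m$ is denoted by $w_\FF(n,e)$.
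\end{definition}

For $e=0$, positive operators of rank one give weak phase retrieval by vectors \cite{BCNT,BCGJT}, and orthogonal projections give the notion of \cite{ACRHD}. Any family can be made positive definite at the cost of one measurement: adjoin the identity and add a large multiple of it to each $A_i$.

For $0\le d<n$, let $C_d\subset\FF^n$ consist of the vectors $(f(1),\dots,f(n))$ with $f$ a polynomial of degree less than $n-d$. Then $\dim C_d=n-d$, and every nonzero vector in $C_d$ has more than $d$ nonzero coordinates.

\begin{definition}
Let $B:\RR^a\times\RR^b\to\RR^m$ be bilinear. An \textbf{analytic family of zeros} of $B$ is a connected real analytic manifold $M$, possibly a point, together with analytic maps $u:M\to\RR^a\setminus\{0\}$ and $v:M\to\RR^b\setminus\{0\}$ such that $B(u,v)\equiv0$. For $h\ge1$, we call $B$ \textbf{$h$-tame} if for each such family there is a bilinear map $\beta:\RR^a\times\RR^b\to\RR^h$ for which $\beta(u,v)$ vanishes nowhere on $M$.
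\end{definition}

The map $\beta$ is allowed to depend on the family. Tameness passes to restrictions of $B$ to subspaces.

We need two notions from topology. If $V$ is a real vector bundle over a compact manifold $N$, its zero section defines the \emph{stable cohomotopy Euler class}
\[ \gamma(V)\in\pi^0(N^{-V})=\pi_0(T), \]
where $T$ is the dual of the Thom spectrum $N^{-V}$. It is multiplicative under direct sums, and it is zero if $V$ has a nowhere vanishing section. For a complex bundle it maps to the Euler class in complex cobordism $MU$.

An element of $\pi_0(T)$ has \emph{Adams filtration at least $j$} if it lifts through a chain $T_j\to\dots\to T_0=T$ of maps which are zero in mod $2$ homology.

\begin{theorem}[Adams \cite{Ad}]\label{T:adams}
Let $T$ be a finite spectrum whose integral homology is killed by $2$ and vanishes in degrees below $-d$. If $2j-2>d$, then every element of $\pi_0(T)$ of Adams filtration at least $j$ is zero.
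\end{theorem}

Indeed, $H^*(T;\ZZ/2)$ is free over the exterior algebra on $Sq^1$. The vanishing theorem of \cite[Section 2]{Ad} then gives $\operatorname{Ext}^{i,t}(H^*T,\ZZ/2)=0$ for $t<3i-2-d$, where Ext is taken over the Steenrod algebra. The homotopy groups of $T$ are finite $2$-groups, so the Adams spectral sequence converges to them.

\section{Weak Phase Retrieval Saves Very Few Measurements}

\begin{theorem}\label{T:main}
If $m$ self-adjoint operators do weak phase retrieval in $\FF^n$, then
\[ m\ge2n-24\ell-3\quad(\FF=\RR),\qquad m\ge4n-24\ell-28\quad(\FF=\CC). \]
Hence the least number of projections doing weak phase retrieval in $\RR^n$ is $2n-O(\log n)$. In $\CC^n$ the least number of vectors, and the least number of projections, are both $4n-O(\log n)$.
\end{theorem}

The upper bounds here are those for phase retrieval \cite{BCE,CEHV}. We have not optimized the constants. A logarithmic term is necessary in the complex inequality: for $n=2^k\ge4$, the operators of \cite[Theorem 3]{HMW} together with the identity do phase retrieval with $m=4n-3-k$.

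The inequalities of Theorem \ref{T:main} are the case $e=0$ of the next result.

\begin{theorem}\label{T:errors}
Let $e\ge0$ be an integer.
\begin{enumerate}
\item If $n>2e+\sqrt{2e\Lambda}$, then
\[ 2n-3e-2\sqrt{2e\Lambda}-3\Lambda\le w_\RR(n,e)\le2n-3e-2. \]
\item If $n\ge e+2$, then
\[ 4(n-e)-24\ell-28\le w_\CC(n,e)\le4(n-e)-4. \]
\end{enumerate}
\end{theorem}

\begin{corollary}
For fixed $0\le\varepsilon<1/2$,
\[ \lim_{n\to\infty}\frac{w_\RR(n,\lfloor\varepsilon n\rfloor)}n=2-3\varepsilon,\qquad
\lim_{n\to\infty}\frac{w_\CC(n,\lfloor\varepsilon n\rfloor)}n=4-4\varepsilon. \]
\end{corollary}

Since $w_\RR(n,e)=0$ when $2e+1\ge n$, the real rate jumps from $1/2$ to $0$ at $\varepsilon=1/2$.

For the upper bound in (2), do phase retrieval on the first $n-e$ coordinates with $4(n-e)-4$ vectors \cite[Theorem 1.1]{CEHV}. The upper bound in (1) comes from truncating the classical polynomial multiplication map.

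\begin{example}
Identify $x\in\RR^n$ with the polynomial $\sum_kx(k)t^{k-1}$. Measure the coefficients of $x^2$ in degrees $3e+1,\dots,2n-2$. These are $2n-3e-2$ quadratic forms.

Suppose that $x\ne\pm y$ have the same measurements. Then
\[ \deg(x-y)+\deg(x+y)\le3e. \]
If one of these degrees is less than $e$, then $x$ agrees with $y$ or with $-y$ outside the first $e$ coordinates. Otherwise both degrees are at most $2e$, so $x$ and $y$ are supported on the first $2e+1$ coordinates. Then at most $e$ of the products $x(k)y(k)$ are positive, or at most $e$ are negative. So these forms do weak phase retrieval with $e$ errors.
\end{example}

The lower bounds will follow from a theorem on bilinear maps.

\begin{theorem}\label{T:tame}
Let $B:\RR^a\times\RR^b\to\RR^m$ be $h$-tame, where $a,b\ge1$. Let $s\ge1$ be an integer with $2^s\ge\max(a,b)$. Then
\[ m\ge a+b-(h+2)(8s+1). \]
\end{theorem}

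\section{Weak Phase Retrieval Gives Tame Bilinear Maps}

The proof of the first lemma begins with a version of the rescaling argument used for vectors in \cite{BCGJT,ACRHD,CA}.

\begin{lemma}\label{L:real}
Let $\{A_i\}_{i=1}^m$ do weak phase retrieval with $e$ errors in $\RR^n$. Let $g\ge0$ be an integer with $2e+g<n$. Then
\[ B:C_e\times C_{2e+g}\to\RR^m,\qquad B(u,v)=(\langle A_iu,v\rangle)_{i=1}^m, \]
is $h$-tame for $h=1+\lfloor2e/(g+1)\rfloor$.
\end{lemma}

\begin{proof}
\noindent{\bf Step 1}: A single zero.

Let $B(u,v)=0$ with $u,v\ne0$. For $t>0$ put
\[ P_t=\{k:|u(k)|>t|v(k)|\},\qquad Q_t=\{k:|u(k)|<t|v(k)|\}. \]
The vectors $u+tv$ and $u-tv$ have the same measurements, and the product of their $k$th coordinates is $u(k)^2-t^2v(k)^2$. So the open sets $\{t:|P_t|>e\}$ and $\{t:|Q_t|>e\}$ are disjoint. The first contains all small $t$ and the second all large $t$, because $u$ and $v$ each have more than $e$ nonzero coordinates. Since $(0,\infty)$ is connected, there is a $t>0$ with
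\begin{equation}\label{E:balance}
|P_t|\le e\quad\mbox{and}\quad|Q_t|\le e.
\end{equation}

\medskip
\noindent{\bf Step 2}: The choice of $\beta$.

Let $(M,u,v)$ be an analytic family of zeros. The analytic functions on $M$ form an integral domain. Let $S$ be the set of $k$ for which at least one of $u(k),v(k)$ is not identically zero. Then $|S|\ge2e+g+1$. On the set of $k$ for which neither is identically zero, define an equivalence relation by
\[ k\sim l\quad\Longleftrightarrow\quad u(k)^2v(l)^2\equiv u(l)^2v(k)^2. \]
Call a class \emph{large} if it has at least $|S|-2e$ elements. The number of large classes is at most $|S|/(|S|-2e)\le1+2e/(g+1)$, and so at most $h$.

Consider the functions $u(k)$, $v(k)$ and $u(k)^2v(l)^2-u(l)^2v(k)^2$. Let $M^\circ$ be the set on which all of these that are not identically zero are nonzero. It is dense in $M$.

Let $J$ be a large class and fix $k_0\in J$. There are constant signs $\epsilon_k$ such that $\epsilon_ku(k)v(k_0)\equiv u(k_0)v(k)$ for $k\in J$. Put
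\[ \beta_J(u,v)=\sum_{k\in J}\epsilon_ku(k)v(k). \]
At each point of $M^\circ$ all the terms of this sum have the same sign. By continuity,
\begin{equation}\label{E:abs}
|\beta_J(u,v)|=\sum_{k\in J}|u(k)v(k)|\quad\mbox{on all of }M.
\end{equation}

\medskip
\noindent{\bf Step 3}: The forms $\beta_J$ have no common zero on $M$.

At a point of $M^\circ$, choose $t$ as in \eqref{E:balance}. By the definition of $M^\circ$, the set
\[ J=\{k\in S:|u(k)|=t|v(k)|\}=S\setminus(P_t\cup Q_t) \]
is an equivalence class. By \eqref{E:balance} it is large.

Now fix $w\in M$ and take $w_\nu\in M^\circ$ tending to $w$, with corresponding numbers $t_\nu$. After passing to a subsequence, the sets $J$ and $P=P_{t_\nu}$ at $w_\nu$ do not depend on $\nu$. At $w$ the vector $v$ has more than $2e$ nonzero coordinates, while $|S\setminus J|\le2e$. So $v(k)\ne0$ at $w$ for some $k\in J$.

Suppose that $u(k)=0$ at $w$. Then $t_\nu\to0$. For $l\notin P$ we have $|u(l)|\le t_\nu|v(l)|$ at $w_\nu$, so at $w$ the vector $u$ is supported in $P$. This is impossible, since $|P|\le e$ and $0\ne u\in C_e$. Hence $u(k)v(k)\ne0$ at $w$, and $\beta_J\ne0$ there by \eqref{E:abs}.
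\end{proof}

\begin{lemma}\label{L:complex}
Let $\{A_i\}_{i=1}^m$ do weak phase retrieval with $e<n$ errors in $\CC^n$. Then the real bilinear map $B:C_e\times C_e\to\RR^{m+1}$,
\[ B(u,v)=(\operatorname{Re}\langle A_1u,v\rangle,\dots,\operatorname{Re}\langle A_mu,v\rangle,\operatorname{Im}\langle u,v\rangle), \]
is $1$-tame.
\end{lemma}

\begin{proof}
Let $B(u,v)=0$ with $u,v\ne0$. Then $x=u+v$ and $y=u-v$ have the same measurements. Put
\[ z_k=x(k)\overline{y(k)},\qquad\mu_k=|x(k)|^2+|y(k)|^2,\qquad\delta_k=|x(k)|^2-|y(k)|^2. \]
Note that $\delta_k=4\operatorname{Re}\big(u(k)\overline{v(k)}\big)$ is real bilinear in $(u,v)$. Since $0\ne u\in C_e$, every set of $n-e$ indices contains a $k$ with $\mu_k>0$.

For $c\in\CC$ let $x_c=x+cy$ and $y_c=\bar cx+y$. Then
\[ x_cx_c^*-y_cy_c^*=(1-|c|^2)(xx^*-yy^*), \]
so $x_c$ and $y_c$ also have the same measurements. Moreover,
\[ q_k(c):=x_c(k)\overline{y_c(k)}=z_k+\mu_kc+\bar z_kc^2. \]
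For $J\subset[n]$ with $|J|=n-e$, consider the set of $c$ for which the numbers $q_k(c)$, $k\in J$, lie on one ray. These finitely many closed sets cover $\CC$, so one of them has nonempty interior. Fix this $J$, and $k_0\in J$ with $\mu_{k_0}>0$.

For $k\in J$, the rational function $q_k/q_{k_0}$ is real on an open set, and is therefore constant. Thus $z_k=\zeta\mu_k$ for all $k\in J$, with a common $\zeta\in\CC$. It follows that $\delta_k^2=\mu_k^2-4|z_k|^2=(1-4|\zeta|^2)\mu_k^2$. So there are signs $\epsilon_k$ with
\begin{equation}\label{E:complex}
z_k\mu_l=z_l\mu_k\quad\mbox{and}\quad\epsilon_k\delta_k\mu_l=\epsilon_l\delta_l\mu_k\qquad\mbox{for all }k,l\in J.
\end{equation}

Now take an analytic family of zeros. There are finitely many pairs $(J,\epsilon)$, so one of the systems \eqref{E:complex} holds on a nonempty open subset of $M$, and hence on all of $M$. Put $\beta=\sum_{k\in J}\epsilon_k\delta_k$.

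At each point of $M$, \eqref{E:complex} gives numbers $\zeta,\kappa$ with $z_k=\zeta\mu_k$ and $\epsilon_k\delta_k=\kappa\mu_k$ for $k\in J$. Suppose that $\beta=0$ at this point. Then $\kappa=0$, so $x(k)=\theta y(k)$ for $k\in J$, where $\theta=2\zeta$ has modulus one. Since $x-\theta y\in C_e$, we get $x=\theta y$, that is,
\[ (1-\theta)u=-(1+\theta)v. \]
As $u,v\ne0$, we have $\theta\ne\pm1$, and $v$ is a nonzero purely imaginary multiple of $u$. This contradicts $\operatorname{Im}\langle u,v\rangle=0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T:main} and \ref{T:errors}, assuming Theorem \ref{T:tame}]
In the real case, use Lemma \ref{L:real} with $g=\lfloor\sqrt{2e\Lambda}\rfloor$ and Theorem \ref{T:tame} with $s=\ell$. This gives
\[ m\ge(n-e)+(n-2e-g)-\Big(3+\frac{2e}{g+1}\Big)\Lambda\ge2n-3e-2\sqrt{2e\Lambda}-3\Lambda. \]
In the complex case, use Lemma \ref{L:complex} and Theorem \ref{T:tame} with $a=b=2(n-e)$ and $s=\ell+1$. This gives $m+1\ge4(n-e)-3(8\ell+9)$.
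\end{proof}

\section{Euler Classes of Algebraic Vector Bundles}

The next theorem is the point at which we use that the equations are algebraic. For an algebraic bundle $V$ on a real variety $X$, we write $\gamma(V)$ for the Euler class of the induced bundle on $X(\RR)$.

\begin{theorem}\label{T:filtration}
Let $X$ be a smooth projective variety over $\RR$, let $V$ and $L$ be algebraic vector bundles on $X$, and let $Z$ be the zero scheme of an algebraic section of $V$. Assume that for every morphism $W\to Z$ from a smooth projective $\RR$-scheme, the pullback of $L$ to $W(\RR)$ has a nowhere vanishing continuous section. Then $\gamma(V\oplus L^{\oplus j})$ has Adams filtration at least $j$, for every $j\ge1$.
\end{theorem}

For $j=1$ this is a statement about mod $2$ cohomology, of the kind given by the cycle classes of Borel and Haefliger \cite{BH}. Our use of resolution of singularities follows the theory of weight filtrations \cite{GS,MP}, and Step 1 below is the usual Lusternik--Schnirelmann product argument.

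We use three standard facts about the motivic stable homotopy categories $\SH(Y)$. All schemes are separated and of finite type over $\RR$. We write $\otimes$ for the smash product, $\one$ for its unit and $\Sigma$ for the ordinary suspension.

\begin{enumerate}
\item[(F1)] The categories $\SH(Y)$ have the six operations, with proper base change, the projection formula and localization triangles \cite{Ay,CD}. A vector bundle $V$ has an invertible Thom object $S^V$. For a smooth morphism $p$ with relative tangent bundle $T_p$, we have $p^!=S^{T_p}\otimes p^*$.

\item[(F2)] Let $\MGL$ be the algebraic cobordism spectrum. Then $\MGL\otimes\MGL$ is a direct sum of spectra $\Sigma^{2i,i}\MGL$ \cite[Section 6]{NSO}. For smooth $Y$, we have $\MGL^{c,d}(Y)=0$ whenever $c>2d$. This follows from the same vanishing for motivic cohomology and the spectral sequence of \cite[Section 8]{Ho}.

\item[(F3)] Taking real points gives an exact, symmetric monoidal, colimit preserving functor $\mathcal R$ from $\SH(\RR)$ to ordinary spectra; see \cite{HO,Ba}. It sends Thom spectra over smooth schemes to the corresponding Thom spectra over their real points. In particular $\mathcal R(\MGL)=MO$.
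\end{enumerate}

The zero section of $V$ gives a map $\mathrm{eu}_V:\one\to S^V$, compatible with pullbacks and direct sums. It is zero if $V$ has a nowhere vanishing algebraic section. Let $p:X\to\operatorname{Spec}\RR$ be the structure map, and let $F$ be the fibre of the unit map $\one\to\MGL$ in $\SH(\RR)$.

\begin{lemma}\label{L:vanish}
For every morphism $g:Y\to X$ and all $0\le k<j$,
\[ \big[\Sigma^{-j}g_!\one_Y,\ S^V\otimes p^*(\MGL\otimes F^{\otimes k})\big]=0. \]
\end{lemma}

\begin{proof}
Multiplication splits the map $\MGL\to\MGL\otimes\MGL$, so its cofibre $\Sigma\MGL\otimes F$ is a retract of $\MGL\otimes\MGL$. By induction, $E=\Sigma^k\MGL\otimes F^{\otimes k}$ is a retract of $\MGL^{\otimes(k+1)}$. The latter is a sum of spectra $\Sigma^{2i,i}\MGL$.

Stratify $Y$ and use the localization triangles. This reduces us to the case in which $Y$ is smooth and connected and the bundles $g^*V$, $g^*T_X$ and $T_Y$ are trivial. By (F1),
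\[ g^!(S^V\otimes p^*E)=S^{g^*V-g^*T_X}\otimes(pg)^!E=S^{g^*V-g^*T_X+T_Y}\otimes(pg)^*E. \]
So the group in the statement is $E^{2d+j-k,d}(Y)$, where $d=\operatorname{rank}V-\dim X+\dim Y$. The suspension spectrum of $Y$ is compact and $j-k>0$, so this group is zero by (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:filtration}]
Let $Z_0=Z_{\rm red}$, and let $Z_{k+1}$ be the reduced singular locus of $Z_k$. By Hironaka's theorem, each $Z_k$ has a projective resolution which is an isomorphism over $Z_k\setminus Z_{k+1}$. Let $W$ be the disjoint union of these resolutions and let $f:W\to X$ be the resulting map. Then $W$ is smooth and projective, $f$ factors through $Z$, and $f$ has a section over each stratum $Z_k\setminus Z_{k+1}$. Define $I\in\SH(X)$ by the triangle
\[ I\longrightarrow\one_X\longrightarrow f_*\one_W, \]
and let $\varphi$ be the composite
\[ I^{\otimes j}\longrightarrow\one_X\xrightarrow{\ \mathrm{eu}_V\ }S^V. \]

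\medskip
\noindent{\bf Step 1}: The Euler class comes from $\varphi$.

For $G\in\SH(X)$ put $H(G)=\pi_0\mathcal R(p_*G)$. This functor takes triangles to exact sequences. Since $p_*$ is lax monoidal and $\mathcal R$ is monoidal, there are natural products $H(G)\otimes H(G')\to H(G\otimes G')$.

Since $X$ is smooth and projective, the Thom spectrum of $-V$ over $X$ is dualizable, with dual $p_*S^V$. Hence $H(S^V)=\pi^0(X(\RR)^{-V})$, and $\mathrm{eu}_V$ sends $1\in H(\one)$ to $\gamma(V)$. The same holds for every bundle on $X$ or on $W$.

By the projection formula, $f_*\one\otimes S^L=f_*S^{f^*L}$. The image of $\gamma(L)$ in $H(f_*\one\otimes S^L)$ is therefore $\gamma(f^*L)$, which is zero by hypothesis. So $\gamma(L)$ lifts to an element $\tau\in H(I\otimes S^L)$. Write $jL=L^{\oplus j}$. By naturality of the products, $\gamma(V\oplus jL)$ is the image of $\tau^j$ under
\begin{equation}\label{E:image}
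H(\varphi\otimes S^{jL}):H(I^{\otimes j}\otimes S^{jL})\longrightarrow H(S^{V\oplus jL}).
\end{equation}

\medskip
\noindent{\bf Step 2}: The map $\varphi$ lifts to $S^V\otimes p^*F^{\otimes j}$.

Let $i:Z_0\to X$ be the inclusion. The restriction of $\mathrm{eu}_V$ to $X\setminus Z$ is zero. By localization, $\mathrm{eu}_V$ factors through $\one\to i_*i^*\one$. Hence $\varphi$ factors through a map
\[ G:=i_*i^*I^{\otimes j}\longrightarrow S^V. \]
Again by localization, $G$ is a finite iterated extension of the objects $\iota_!\iota^*I^{\otimes j}$, where $\iota:O\to X$ runs over the strata.

Let $f_O:W_O\to O$ be the base change of $f$. By proper base change there is a triangle $\iota^*I\to\one_O\to(f_O)_*\one$. The section of $f_O$ splits its second map, so $\Sigma\iota^*I$ is a retract of $(f_O)_*\one$. Take $j$th tensor powers and use the K\"unneth formula for proper maps, which follows from (F1). We find that $\iota_!\iota^*I^{\otimes j}$ is a retract of $\Sigma^{-j}g_!\one_Y$. Here $Y$ is the $j$-fold fibre product of $W_O$ over $O$, and $g:Y\to X$ is the natural map. Lemma \ref{L:vanish} now gives
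\[ \big[G,\ S^V\otimes p^*(\MGL\otimes F^{\otimes k})\big]=0\qquad(0\le k<j). \]
The cofibre of $F^{\otimes(k+1)}\to F^{\otimes k}$ is $\MGL\otimes F^{\otimes k}$. So $G\to S^V$ lifts successively to $S^V\otimes p^*F^{\otimes k}$ for $k=1,\dots,j$.

\medskip
\noindent{\bf Step 3}: Conclusion.

Let $T=\mathcal R(p_*S^{V\oplus jL})$. By \eqref{E:image}, Step 2 and the projection formula, $\gamma(V\oplus jL)\in\pi_0(T)$ lifts to $T\wedge\mathcal R(F)^{\wedge j}$. The spectrum $\mathcal R(F)$ is the fibre of the unit $S^0\to MO$, and this unit is injective in mod $2$ homology. Hence each map $T\wedge\mathcal R(F)^{\wedge(k+1)}\to T\wedge\mathcal R(F)^{\wedge k}$ is zero in mod $2$ homology.
\end{proof}

\section{Tame Bilinear Maps Must Have Many Components}

Let $\xi$ and $\eta$ be the tautological line bundles of the two factors of $\RR P^{a-1}\times\RR P^{b-1}$, and put $\lambda=\xi\otimes\eta$. We first show that $\gamma(r\lambda)\ne0$ for $r$ close to $a+b$. Detecting this class in complex cobordism is the method of Astey \cite{As} and Davis \cite{Da}. Davis obtains a better constant for equal factors. We need unequal factors, so we give a direct proof.

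\begin{lemma}\label{L:algebra}
Let $s\ge1$, $a_0,b_0>2s$ and $a_0+b_0\le2^s$. Put $f(z)=2-pz+qz^3$. There is an integer $R\ge\max(0,a_0+b_0-8s)$ such that
\[ (x-y)^R\notin\big(x^{a_0},\,y^{b_0},\,f(x),\,f(y)\big)\quad\mbox{in }\ZZ[p,q,x,y]. \]
\end{lemma}

\begin{proof}
Let $N$ be the power of $2$ with $s<N\le2s$. Let $i_0$ and $k_0$ be the largest multiples of $N$ with $i_0<a_0-2s$ and $k_0<b_0-2s$. They are nonnegative, and $R=i_0+k_0\ge a_0+b_0-8s$.

Suppose that $(x-y)^R$ lies in the ideal. Substitute $p=2/x+qx^2$ and work in $(\ZZ/2^{s+1})[q,y,x,x^{-1}]$. With $\omega=xy(x+y)$, we get
\[ f(x)=0,\qquad f(y)=x^{-1}(x-y)(2-q\omega). \]
Modulo $2^{s+1}$, no power of $p$ contains a power of $x$ below $x^{-s}$. Therefore
\[ (x-y)^R=(2-q\omega)K+K' \]
for some $K$ and $K'$, where every monomial of $K'$ has $x$-exponent at least $a_0-s$ or $y$-exponent at least $b_0$. Call such monomials \emph{negligible}.

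Multiply this identity by $\sum_{i=0}^s2^{s-i}(q\omega)^i$. The first term on the right becomes $-(q\omega)^{s+1}K$. Comparing coefficients of $q^s$, we see that only negligible monomials occur in $(x-y)^R\omega^s$ modulo $2^{s+1}$.

The monomial $x^{i_0+s}y^{k_0+2s}$ is not negligible. Its coefficient in $(x-y)^R\omega^s$ is
\begin{equation}\label{E:coeff}
\pm\sum_{t=0}^s(-1)^t\binom st\binom R{i_0-t}.
\end{equation}
If $i_0=0$ this is $\pm1$, a contradiction. Otherwise let $\nu$ be the $2$-adic valuation. Since $N$ divides $i_0$ and $k_0$, for $1\le t\le s<N$ we have
\[ \nu\binom R{i_0-t}-\nu\binom R{i_0}
=\nu\left(\frac{i_0(i_0-1)\cdots(i_0-t+1)}{(k_0+1)\cdots(k_0+t)}\right)=\nu(i_0)-\nu(t)>0. \]
So \eqref{E:coeff} has the same valuation as $\binom R{i_0}$. By Kummer's theorem this is at most $\log_2R\le s$, again a contradiction.
\end{proof}

\begin{lemma}\label{L:nonzero}
Let $s\ge1$, and let $a,b$ be even with $4s<a,b\le2^s$. Then $\gamma(r\lambda)\ne0$ on $\RR P^{a-1}\times\RR P^{b-1}$ for $0\le r\le a+b-16s$.
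\end{lemma}

\begin{proof}
Write $a=2a_0$ and $b=2b_0$, and take $R$ from Lemma \ref{L:algebra}. Suppose that $\gamma(r\lambda)=0$. Then $\gamma(2R\lambda)=0$, since $r\le2R$.

Let $x$ and $y$ be the $MU$-Euler classes of $\xi\otimes\CC$ and $\eta\otimes\CC$. The bundle $2\lambda$ underlies the complex line bundle $(\xi\otimes\CC)\otimes(\eta\otimes\CC)^{-1}$. Its Euler class is the formal difference of $x$ and $y$. In every formal group law, the formal difference is $x-y$ times a unit. Thus $(x-y)^R=0$ in $MU^*(\RR P^{a-1}\times\RR P^{b-1})$.

The space $\RR P^{a-1}$ is the circle bundle of the square of the tautological bundle on $\CC P^{a_0-1}$. The Euler class of this square is the $2$-series $[2](x)$. By the Gysin sequence,
\[ MU^{\rm even}(\RR P^{a-1}\times\CC P^{b_0-1})=MU^*[[x,y]]/(x^{a_0},y^{b_0},[2](x)). \]
The Gysin sequence for the second factor then shows that
\begin{equation}\label{E:ideal}
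(x-y)^R\in\big(x^{a_0},y^{b_0},[2](x),[2](y)\big)\quad\mbox{in }MU^*[[x,y]].
\end{equation}
By Quillen's theorem the formal group law of $MU$ is universal, so \eqref{E:ideal} holds for every formal group law.

We take the formal group law over $\ZZ[p,q]$ of the curve $Y^2+pXY+qY=X^3$. By \cite[Section IV.1]{Si}, the formal inverse of $z$ is $-z/(1-pz-qw)$, where $w=z^3+\cdots$ is the power series satisfying $w=z^3+pzw+qw^2$. Now $[2](z)$ is the formal difference of $z$ and its inverse. So it is a unit times $z\psi$, where $\psi=2-pz-qw$. Since $w\psi=w+z^3$, we have
\[ (1+qw)\psi=2-pz+qz^3=f(z). \]
(This cubic is familiar from \cite{Re}.) Hence $f(z)$ divides $[2](z)$. Modulo $x^{a_0}$ and $y^{b_0}$ all power series are polynomials, so \eqref{E:ideal} contradicts Lemma \ref{L:algebra}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:tame}]
We may assume that $a\le b$.

\medskip
\noindent{\bf Case 1}: $a\le4s+1$.

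Fix $u\ne0$ and let $K$ be the kernel of $B(u,\cdot)$. If $\dim K\ge h+1$, then $K\setminus\{0\}$ is connected and gives an analytic family of zeros. Every bilinear map to $\RR^h$ vanishes somewhere on this family, contrary to tameness. So $\dim K\le h$, and
\[ m\ge b-h\ge a+b-4s-1-h\ge a+b-(h+2)(8s+1). \]

\medskip
\noindent{\bf Case 2}: $a\ge4s+2$.

Restricting $B$ lowers $a$ and $b$ to even numbers greater than $4s$, and lowers $a+b$ by at most $2$. So it is enough to prove, for even $a$ and $b$, that
\[ m+hj\ge a+b-16s,\qquad\mbox{where }j=8s+1. \]
Suppose that this fails. After appending zero components to $B$, we may assume that $m+hj$ equals the odd number $r=a+b-16s-1$.

Let $X=\mathbb P^{a-1}\times\mathbb P^{b-1}$ over $\RR$, and put $V=\mathcal O(1,1)^{\oplus m}$ and $L=\mathcal O(1,1)^{\oplus h}$. Then $B$ is a section of $V$. Let $Z$ be its zero scheme, let $W\to Z$ be a morphism with $W$ smooth and projective, and let $M_0$ be a component of $W(\RR)$. Pull back the covering $S^{a-1}\times S^{b-1}\to X(\RR)$ to $M_0$. A component of the pullback is an analytic family of zeros of $B$, and it maps onto $M_0$. So tameness gives a section of $L$ which vanishes nowhere on $M_0$. Thus Theorem \ref{T:filtration} applies, and $\gamma(r\lambda)$ has Adams filtration at least $j$.

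Let $T$ be the dual of $X(\RR)^{-r\lambda}$. Its homology vanishes below degree
\[ r-(a+b-2)=-(16s-1). \]
Up to reindexing, this homology is the cohomology of $X(\RR)$ twisted by the orientation character of $r\lambda$. Since $r$ is odd, the character is nontrivial on $\RR P^{a-1}$. Since $a$ is even, the twisted cellular cochain complex of $\RR P^{a-1}$ is a sum of shifted copies of $\ZZ\xrightarrow{2}\ZZ$. Multiplication by $2$ is null homotopic on this complex, and hence on its tensor product with the complex of the second factor. So the homology of $T$ is killed by $2$.

We have $2j-2=16s>16s-1$, so Theorem \ref{T:adams} gives $\gamma(r\lambda)=0$. This contradicts Lemma \ref{L:nonzero}.
\end{proof}

\section{Exact Numbers in Dimension $2^k+1$}

In these dimensions phase retrieval needs $2n-1$ real projections \cite{Ed} or $4n-4$ complex vectors \cite{CEHV}. Both papers use a variety of odd degree to produce a real point. We use it to produce an irreducible real curve.

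\begin{theorem}\label{T:exact}
Let $n=2^k+1$ with $k\ge1$. The least number of positive semidefinite operators doing weak phase retrieval is $2n-2$ in $\RR^n$ and $4n-5$ in $\CC^n$.
\end{theorem}

In particular, no $2n-3$ subspaces of any dimensions do weak phase retrieval in $\RR^n$ for these $n$. So the $2n-3$ version of the last problem in \cite[Section 9]{ACRHD} has a negative answer.

\begin{proof}[Proof of the lower bound]
Let positive semidefinite operators $\{A_i\}_{i=1}^m$ do weak phase retrieval. Let $\mathcal K$ be the space of self-adjoint matrices $H$ with $\tr(A_iH)=0$ for all $i$.

First, $\mathcal K$ contains no nonzero semidefinite matrix. Otherwise the $A_i$ have a common null vector $z$, say with $z(1)\ne0$. Put $x=(-z(1)/2,N,0,\dots,0)$ and $y=x+z$, with $N>0$ large. These vectors have the same measurements. But $x(1)\overline{y(1)}<0$, while $x(2)\overline{y(2)}$ has positive real part.

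So each nonzero $H\in\mathcal K$ of rank at most two is $xx^*-yy^*$ with $x\perp y$. The numbers $x(l)\overline{y(l)}$ lie on a ray and have sum zero. Hence $x$ and $y$ are disjointly supported, as in \cite[Lemma 3.4]{BCGJT}.

For a diagonal matrix $D$ with diagonal entries $\pm1$, let $Y_D$ be the projective algebraic set of matrices which commute with $D$ and have rank at most one on each eigenspace of $D$. We have shown that $H$ lies in some $Y_D$. Also,
\begin{equation}\label{E:trace}
\tr(DH)\ne0\quad\mbox{for every nonzero }H\in\mathcal K\mbox{ lying in }Y_D,
\end{equation}
because the two blocks of $H$ must be nonzero and of opposite signs.

Let $Y$ be the projective variety over $\RR$ of self-adjoint matrices of rank at most two. For $\FF=\RR$ it is the image of the generically two-to-one map $(u,v)\mapsto uv^T+vu^T$ on $\mathbb P^{n-1}\times\mathbb P^{n-1}$. So it has dimension $2n-2$ and degree $\frac12\binom{2n-2}{n-1}$, which is odd. For $\FF=\CC$ it has dimension $4n-5$ and odd degree \cite[Lemma 5.5]{CEHV}.

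Suppose that $m<\dim Y$. Cut $Y$ successively by $\dim Y-1$ real hyperplanes. At step $i$ use $\tr(A_iH)=0$, unless $i>m$ or this hyperplane already contains the current variety. In those cases use any real hyperplane not containing it. By B\'ezout's theorem, after each cut we can keep an $\RR$-irreducible component of odd degree. We end with an $\RR$-irreducible curve $C\subset Y\cap\mathbb P(\mathcal K)$ of odd degree.

Since its degree is odd, $C$ has a real point on every real hyperplane. So $C(\RR)$ is infinite, and some $Y_D$ contains infinitely many of its points. By irreducibility $C\subset Y_D$. By \eqref{E:trace}, $C$ then has no real point on the hyperplane $\tr(DH)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound]
This part holds for all $n\ge2$. We will find a real vector space of self-adjoint matrices, spanned by $2n-2$ or $4n-5$ elements, with two properties. It contains a positive definite matrix, and therefore has a basis of positive definite matrices. Also, equal measurements force $xx^*-yy^*\in\RR H_0$, for a fixed $H_0$ with eigenvalues $1,-1,0,\dots,0$.

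This is enough. After an orthogonal or unitary change of basis, we may assume that $H_0=\operatorname{diag}(1,-1,0,\dots,0)$. If $xx^*=yy^*$ there is nothing to prove. Otherwise $x$ and $y$ span the range of $H_0$, and $x(1)\overline{x(2)}=y(1)\overline{y(2)}$. Hence
\[ x(1)\overline{y(1)}\cdot\overline{x(2)}y(2)=|x(1)x(2)|^2\ge0, \]
so the numbers $x(l)\overline{y(l)}$ lie on one ray.

To construct the space, identify vectors with polynomials in a real variable $t$ of degree less than $n$. Write $E_{12},E_{21}$ for the usual matrix units. Our measurements are variants of the antidiagonal measurements in \cite[Theorem 2]{HMW}.

\medskip
\noindent{\bf Case 1}: $\FF=\RR$.

Measure all coefficients of $x^2$ except that of $t$. The span of these $2n-2$ forms contains $\int_{-1}^1x^2\,dt$. If $x\ne\pm y$ have the same measurements, then $(x-y)(x+y)$ is a nonzero multiple of $t$. So one factor is constant and the other is a multiple of $t$. Hence $xx^*-yy^*$ is a multiple of $H_0=E_{12}+E_{21}$.

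\medskip
\noindent{\bf Case 2}: $\FF=\CC$.

The polynomial $\operatorname{Im}(x'\bar x)$ has degree at most $2n-4$. Measure its $2n-4$ nonconstant coefficients and the $2n-1$ coefficients of $|x|^2$. The span of these forms contains $\int_{-1}^1|x|^2\,dt$.

Let $x,y$ have the same measurements, with $xx^*\ne yy^*$, and let $f$ be their monic greatest common divisor. From $x\bar x=y\bar y$ we get $x=fg$ and $y=\theta f\bar g$ with $|\theta|=1$. Write $g=g_1+ig_2$ with $g_1,g_2$ real. These two polynomials are linearly independent, since $xx^*\ne yy^*$. Then
\[ \operatorname{Im}(x'\bar x)-\operatorname{Im}(y'\bar y)=2|f|^2(g_1g_2'-g_1'g_2) \]
is a nonzero constant. So $f=1$, and the Wronskian of $g_1,g_2$ is constant. The span of $g_1,g_2$ has a basis of distinct degrees $d_1,d_2$, and the Wronskian has degree $d_1+d_2-1$. Hence this span is $\operatorname{span}\{1,t\}$. It follows that $xx^*-yy^*=gg^*-\bar g\bar g^*$ is a real multiple of $H_0=i(E_{12}-E_{21})$.
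\end{proof}

\section{Open Problems}

Theorem \ref{T:main} leaves a logarithmic gap in general dimensions, as do the bounds of \cite{HMW,WX} for phase retrieval.

\begin{problem}
Is the difference between the least numbers of projections for phase retrieval and for weak phase retrieval in $\RR^n$ bounded independently of $n$?
\end{problem}

Our lower bounds apply to vectors and projections. The operators which attain the bounds in Theorem \ref{T:errors}(1) and Theorem \ref{T:exact} need not be of either kind.

\begin{problem}
Can the real rate $2-3\varepsilon$ be attained by orthogonal projections when $0<\varepsilon<1/2$? What is the rate for vectors?
\end{problem}

\begin{problem}
For $n=2^k+1$, can $4n-5$ vectors do weak phase retrieval in $\CC^n$?
\end{problem}

\end{document}
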